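# Sharp step-size ranges for a viscosity method for proximal split feasibility problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the self-adaptive viscosity algorithm of Khuangsatung, Jailoka and Suantai for finding a common solution of a proximal split feasibility problem and a fixed point problem in Hilbert spaces. Their convergence theorem restricts the relaxation parameter $\rho_n$ of the step size by a bound that depends on the current iterate and can be negative. We remove this restriction without changing the iteration. Suppose that a common solution exists, that the fixed point mapping is demicontractive and satisfies the demiclosedness principle, and that the other control sequences satisfy the usual conditions. Then the iterates converge strongly whenever $\varepsilon\le\rho_n\le2$ for some $\varepsilon>0$. The constant $2$ is best possible: for each constant $\rho\in(2,4)$, a polyhedral problem in the plane has a cycle that persists under small viscosity weights. For split feasibility problems with a nonexpansive mapping and a constant averaging weight $\beta$, a constant $\rho>0$ guarantees convergence if and only if $\rho<4$ and $\rho\le2/(1-\beta)$. Finally, the whole interval $(0,4)$ is available, for every admissible weight, when the linear operator has norm at most $1$, and this norm bound is sharp.

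**Keywords** Proximal split feasibility problems · Fixed point problems · Self-adaptive step size · Demicontractive mappings

**Mathematics Subject Classification** 47H09 · 47H10 · 47J25 · 90C25

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $f:H_1\to\mathbb R\cup\{+\infty\}$ and $g:H_2\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. The proximal split feasibility problem asks for a point of
$$\Gamma:=\operatorname{argmin}f\cap A^{-1}(\operatorname{argmin}g),\tag{1.1}$$
and we assume that this set is nonempty. When $f=i_C$ and $g=i_Q$ are the indicator functions of nonempty closed convex sets, (1.1) is the split feasibility problem of Censor and Elfving (1994).

Fix $\lambda>0$ and write
$$G(x):=A^*(I-\operatorname{prox}_{\lambda g})Ax,\qquad e(x):=(I-\operatorname{prox}_{\lambda f})x,$$
$$h(x):=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Ax\|^2,\qquad l(x):=\tfrac12\|e(x)\|^2,\qquad \theta^2(x):=\|G(x)\|^2+\|e(x)\|^2 .$$

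For the split feasibility problem, the CQ algorithm of Byrne (2002) is $x_{n+1}=P_C(x_n-\mu_nG(x_n))$, with a step size that depends on $\|A\|$. López et al. (2012) avoided this dependence by taking $\mu_n=\rho_nh(x_n)/\|G(x_n)\|^2$, where $\rho_n$ may range over any compact subinterval of $(0,4)$.

Moudafi and Thakur (2014) carried this idea over to (1.1) with the scheme
$$x_{n+1}=\operatorname{prox}_{\lambda\mu_nf}\big(x_n-\mu_nG(x_n)\big),\qquad \mu_n=\rho_n\frac{h(x_n)+l(x_n)}{\theta^2(x_n)}.\tag{1.2}$$
(Some statements of this scheme define $l$ with $\operatorname{prox}_{\lambda\mu_nf}$, which makes $\mu_n$ implicit. We always use the explicit form above.) Their weak convergence theorem requires
$$\varepsilon\le\rho_n\le\frac{4h(x_n)}{h(x_n)+l(x_n)}-\varepsilon .\tag{1.3}$$
Strongly convergent versions, under bounds of the same type, were given by Yao et al. (2014) and Shehu et al. (2015). Shehu and Iyiola (2015) added a fixed point constraint.

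Khuangsatung et al. (2019) considered, for a contraction $\psi$ and a nonexpansive mapping $S$, the algorithm
$$\begin{cases}y_n=\operatorname{prox}_{\lambda\mu_nf}\big(\alpha_n\psi(x_n)+(1-\alpha_n)x_n-\mu_nG(x_n)\big),\\ x_{n+1}=\beta_ny_n+(1-\beta_n)Sy_n,\end{cases}\tag{1.4}$$
with $\mu_n$ as in (1.2). Their Theorem 3.2 gives strong convergence to a point of $F(S)\cap\Gamma$ under standard conditions on $\alpha_n$ and $\beta_n$, together with
$$\varepsilon\le\rho_n\le\frac{4(1-\alpha_n)h(x_n)}{h(x_n)+l(x_n)}-\varepsilon .\tag{1.5}$$

Conditions (1.3) and (1.5) are assumptions on the trajectory. If $Ax_n$ minimizes $g$ while $x_n$ does not minimize $f$, their right-hand side equals $-\varepsilon$, and no choice of $\rho_n$ is allowed. Even when this does not happen, they require $h(x_n)/(h(x_n)+l(x_n))$ to stay away from zero, which the user cannot arrange in advance.

Many other methods that do not use $\|A\|$ have been developed for split problems; see, for example, Wang (2017), Abbas et al. (2018), Wang and Xu (2018), Pant et al. (2020) and Berinde (2024). Sulaver (2026) found sharp thresholds for vanishing resolvent parameters in a related viscosity method whose step size does depend on $\|A\|$. To our knowledge, it has not been determined which values of $\rho_n$, fixed in advance, make (1.2) or (1.4) converge.

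We answer this question for constant parameters. Assume that $F(S)\cap\Gamma\ne\emptyset$, that $S$ is $\kappa$-demicontractive with $I-S$ demiclosed at zero, that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and that $\beta_n\equiv\beta\in(\kappa,1)$ and $\rho_n\equiv\rho>0$. We prove the following.

1. Algorithm (1.4) converges strongly for all problems if and only if $\rho\le2$.
2. It converges strongly for all split feasibility problems if and only if $\rho<4$ and $\rho\le2(1-\kappa)/(1-\beta)$.
3. It converges strongly for all problems with $\|A\|\le L$, all $\rho\in(0,4)$ and all $\beta\in(\kappa,1)$ if and only if $L\le1$.

The sufficiency statements allow variable parameters. They are parts of one theorem, which also contains the theorem of Khuangsatung et al. (2019). The improvement comes from retaining the decrease produced by the proximal step of $f$ and comparing it with $l(x_n)$. This decrease is lost when one uses only the nonexpansiveness of the proximal mapping.

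Section 2 collects the tools. Section 3 contains the main results. Sections 4 and 5 treat split feasibility problems and nonexpansive semigroups, and Section 6 constructs the examples that prove sharpness.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence, $P_C$ for the projection onto a nonempty closed convex set $C$, and $F(S)$ for the fixed point set of $S:H\to H$. The standard facts in this section can be found in Bauschke and Combettes (2017).

For a proper, convex and lower semicontinuous function $f$ and $\gamma>0$, the point $y=\operatorname{prox}_{\gamma f}z$ is characterized by
$$\gamma\big(f(w)-f(y)\big)\ge\langle z-y,w-y\rangle\qquad\text{for all }w\in H.\tag{2.1}$$
Consequently, for $p\in\operatorname{dom}f$,
$$\|y-p\|^2\le\|z-p\|^2-\|z-y\|^2-2\gamma\big(f(y)-f(p)\big).\tag{2.2}$$
Both $\operatorname{prox}_{\gamma f}$ and $I-\operatorname{prox}_{\gamma f}$ are firmly nonexpansive, and $F(\operatorname{prox}_{\gamma f})=\operatorname{argmin}f$.

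Let $\kappa\in[0,1)$. A mapping $S$ with $F(S)\neq\emptyset$ is *$\kappa$-demicontractive* if
$$\|Sy-p\|^2\le\|y-p\|^2+\kappa\|y-Sy\|^2\qquad(y\in H,\ p\in F(S)).$$
A nonexpansive mapping with a fixed point has this property with $\kappa=0$. Let $\beta\in(\kappa,1)$, $p\in F(S)$ and $x=\beta y+(1-\beta)Sy$. The identity
$$\|x-p\|^2=\beta\|y-p\|^2+(1-\beta)\|Sy-p\|^2-\beta(1-\beta)\|y-Sy\|^2$$
gives
$$\|x-p\|^2\le\|y-p\|^2-\frac{\beta-\kappa}{1-\beta}\,\|x-y\|^2 .\tag{2.3}$$
In particular, $F(S)$ is the fixed point set of a quasi-nonexpansive mapping, so it is closed and convex.

The mapping $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $y\in F(S)$.

**Lemma 2.1** (Browder's demiclosedness principle) *If $S:H\to H$ is nonexpansive, then $I-S$ is demiclosed at zero.*

**Lemma 2.2** (Xu 2002) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

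**Lemma 2.3** (Opial's lemma) *Let $\Omega\subset H$ be nonempty. If $\|y_n-p\|$ converges for each $p\in\Omega$, and each weak sequential cluster point of $\{y_n\}$ lies in $\Omega$, then $\{y_n\}$ converges weakly to a point of $\Omega$.*

## 3 Main results

In this section, $f$, $g$ and $A$ are as in Section 1, and $\psi:H_1\to H_1$ is a contraction with constant $\delta\in[0,1)$. The mapping $S:H_1\to H_1$ is $\kappa$-demicontractive, $I-S$ is demiclosed at zero, and
$$\Omega:=F(S)\cap\Gamma\neq\emptyset .$$
We put $M:=\max\{1,\|A\|^2\}$. This number appears only in the analysis.

**Algorithm 3.1** Choose $x_1\in H_1$, $\alpha_n\in[0,1)$, $\beta_n\in(0,1)$ and $\rho_n>0$. Compute $y_n$ and $x_{n+1}$ by (1.4), with
$$\mu_n:=\rho_n\frac{h(x_n)+l(x_n)}{\theta^2(x_n)}\quad\text{if }\theta(x_n)>0,\qquad \mu_n:=\frac{\rho_n}2\quad\text{if }\theta(x_n)=0 .$$

This is the algorithm of Khuangsatung et al. (2019), except that we also specify a step when $\theta(x_n)=0$. In that case $x_n$ lies in $\Gamma$, but it need not lie in $F(S)$.

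We use the following conditions.

**(C1)** $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**(C2)** $\kappa<\liminf\beta_n\le\limsup\beta_n<1$.

**(R)** There is $\varepsilon\in(0,1)$ such that, for every sufficiently large $n$, we have $\rho_n\ge\varepsilon$ and at least one of the following holds:

- **(R1)** $\rho_n\le2$;
- **(R2)** $\rho_n\le4-\varepsilon$ and $\|A\|\le1$;
- **(R3)** $\rho_n\le\min\Big\{4-\varepsilon,\ \dfrac{2(1-\kappa)}{1-\beta_{n-1}}\Big\}$ and $f$ is an indicator function;
- **(R4)** $\rho_n\le\dfrac{4h(x_n)}{h(x_n)+l(x_n)}-\varepsilon$, where $0/0$ is read as $1$.

The alternative that holds may change with $n$. Each of (1.3) and (1.5) implies (R4).

For $x\in H_1$, we abbreviate
$$a=\|G(x)\|,\qquad b=\|(I-\operatorname{prox}_{\lambda g})Ax\|,\qquad d=\|e(x)\|,\qquad E=b^2+d^2 .$$
Thus $\theta^2=a^2+d^2$ and $E=2(h+l)$. Since $I-\operatorname{prox}_{\lambda g}$ is firmly nonexpansive,
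$$\langle G(x),x-p\rangle\ge b^2\quad(p\in\Gamma),\qquad a^2\le Mb^2,\qquad \theta^2\le ME.\tag{3.1}$$
Hence $\theta(x)=0$, $E=0$ and $x\in\Gamma$ are equivalent. Moreover,
$$\mu_n\ge\frac{\rho_n}{2M}\qquad\text{for all }n.\tag{3.2}$$

The first lemma estimates a proximal step in terms of a free parameter $t$. The value $t=0$ gives the estimate used in the earlier papers. The value $t=1$ gives the estimate one would have for an explicit step along $-(G+e)$, the direction used by Wang (2017).

**Lemma 3.2** *Let $x,\xi\in H_1$, $\mu>0$, $p\in\Gamma$ and $y=\operatorname{prox}_{\lambda\mu f}(x+\xi-\mu G(x))$. Put*
$$D(t):=2\mu(b^2+td^2)-\mu^2(a+td)^2 .$$
*Then, for every $t\in[0,1]$,*
$$\|y-p\|^2\le\|x+\xi-p\|^2-D(t)+2\mu(a+td)\|\xi\|.\tag{3.3}$$
*If $f$ is an indicator function, then (3.3) holds for every $t\ge0$.*

**Proof** Write $G=G(x)$, $e=e(x)$, $z=x+\xi-\mu G$ and $q=\operatorname{prox}_{\lambda f}x=x-e$. We claim that
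$$\lambda\big(f(y)-f(p)\big)\ge t\langle e,y-q\rangle.\tag{3.4}$$
Let $t\in[0,1]$. Since $p$ minimizes $f$, we have $f(y)-f(p)\ge t(f(y)-f(q))$, and (3.4) follows from (2.1). If $f=i_C$, the left side of (3.4) is zero and $\langle e,y-q\rangle\le0$, so (3.4) holds for all $t\geq0$.

Insert (3.4) into (2.2), and use $y-q=(y-z)+\xi-\mu G+e$. This gives
$$\begin{aligned}\|y-p\|^2&\le\|z-p\|^2-\|y-z\|^2-2\mu t\langle e,y-z\rangle-2\mu t\langle e,\xi-\mu G\rangle-2\mu td^2\\&\le\|z-p\|^2+\mu^2t^2d^2+2\mu td\|\xi\|+2\mu^2tad-2\mu td^2 .\end{aligned}$$
By (3.1),
$$\|z-p\|^2\le\|x+\xi-p\|^2-2\mu b^2+2\mu a\|\xi\|+\mu^2a^2 .$$
Combining the two estimates yields (3.3). ∎

We next choose $t$.

**Lemma 3.3** *Suppose that $\theta(x)>0$. Let $\varepsilon\in(0,1)$, $0<\rho\le4-\varepsilon$, $\mu=\rho E/(2\theta^2)$ and $c:=\varepsilon/(200M^2)$.*

*(i) If $\rho\le2$, or $\|A\|\le1$, or $\rho\le4b^2/E-\varepsilon$, then $D(t)\ge c\mu E$ for some $t\in[0,1]$.*

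*(ii) For $t=(1-\rho/4)/\mu$, we have $D(t)\ge c\mu E-(\rho/2-1)d^2$.*

**Proof** Put $\sigma=\rho/2$ and $s=b^2/E$. Then $2-\sigma\ge\varepsilon/2$ and $\mu\theta^2=\sigma E$.

(i) We must show that $B(t)\ge c$ for some $t\in[0,1]$, where
$$B(t):=\frac{D(t)}{\mu E}=2\big(s+t(1-s)\big)-\sigma\frac{(a+td)^2}{\theta^2}.$$

Suppose that $\sigma\le1$. If $s\ge1/(4M+1)$, use $(a+td)^2\le(1+t^2)\theta^2$ with $t=1-s$ to get
$$B(1-s)\ge2s+(1-s)^2-1=s^2\ge\frac1{25M^2}.$$
If $s<1/(4M+1)$, then $a^2\le Mb^2<d^2/4$, and
$$B(1)\ge\frac{(d-a)^2}{a^2+d^2}\ge\frac15 .$$

Suppose that $\|A\|\le1$. Then $a\le b$, so $a^2/\theta^2\le s$. If $s\ge1/100$, then $B(0)\ge(2-\sigma)s\ge\varepsilon/200$. If $s<1/100$, then $B(1/2)\ge1-2(1/10+1/2)^2>1/4$.

Finally, if $\rho\le4s-\varepsilon$, then $B(0)\ge2s-\sigma\ge\varepsilon/2$. In every case the lower bound is at least $c$.

(ii) Substitute $\mu b^2=\mu^2\theta^2/\sigma-\mu d^2$ and $\mu t=1-\sigma/2$ into $D(t)$. Completing squares gives the identity
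$$D(t)+(\sigma-1)d^2=\Big(\frac2\sigma-1\Big)\Big(\mu a-\frac{\sigma d}2\Big)^2+\frac2\sigma\Big(\mu d-\frac{\sigma d}2\Big)^2 .\tag{3.5}$$
Let $(\hat a,\hat b,\hat d)=(a,b,d)/\theta$, and put
$$\nu=\frac{\sigma d}{2\mu\theta}=\frac{\hat d}{2(\hat b^2+\hat d^2)},\qquad X=\hat a-\nu,\qquad Y=\hat d-\nu .$$
The right side of (3.5) is at least
$$\Big(\frac2\sigma-1\Big)\mu^2\theta^2(X^2+Y^2)=(2-\sigma)\mu E\,(X^2+Y^2).$$
It therefore suffices to prove that $X^2+Y^2\ge1/(100M^2)$.

Suppose otherwise. Then $|X|,|Y|<1/(10M)$, so $|\hat a-\hat d|<1/5$. Since $\hat a^2+\hat d^2=1$, it follows that $\hat a,\hat d\in[0.6,0.8]$, and hence $\nu\in[0.5,0.9]$. The formula for $\nu$ gives
$$2\nu\hat b^2=\hat d\,(\hat a^2+\hat d^2-2\nu\hat d)=\hat d\,\big(X(\hat a+\nu)+Y^2\big).$$
The left side is at least $\hat a^2/M\ge0.36/M$. The right side is at most $0.8(0.17+0.01)/M=0.144/M$. This is a contradiction. ∎

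For the sequences of Algorithm 3.1, let $d_n$ and $E_n$ be the values of $d$ and $E$ at $x_n$, and put
$$\xi_n:=\alpha_n(\psi(x_n)-x_n),\qquad R_n:=E_n+\|x_n-y_{n-1}\|^2\quad(n\ge2).$$

**Lemma 3.4** *Assume (C2) and (R). There are $n_0\ge2$ and $c_1,K_1>0$ such that, for all $p\in\Omega$ and $n\ge n_0$, we have $\|x_n-p\|\le\|y_{n-1}-p\|$ and*
$$\|y_n-p\|^2\le\|y_{n-1}-p\|^2-c_1R_n+2\langle\xi_n,x_n-p\rangle+K_1\|\xi_n\|^2.\tag{3.6}$$
*Moreover, if $R_{n_j}\to0$ and $x_{n_j}\rightharpoonup\bar x$, then $\bar x\in\Omega$.*

**Proof** Put $k_n=(\beta_{n-1}-\kappa)/(1-\beta_{n-1})$ and $w_n=x_n-y_{n-1}$. Choose $n_0\ge2$ and $k_*>0$ such that, for $n\ge n_0$, the requirements in (R) hold and $k_n\ge k_*$. Fix $n\ge n_0$ and $p\in\Omega$. By (2.3),
$$\|x_n-p\|^2\le\|y_{n-1}-p\|^2-k_n\|w_n\|^2,\tag{3.7}$$
which proves the first inequality. By (3.2), $\mu_n\ge\mu_*:=\varepsilon/(2M)$.

We apply Lemma 3.2 with $x=x_n$, $\xi=\xi_n$ and $\mu=\mu_n$. The parameter $t$ and an auxiliary number $\chi_n$ are chosen as follows.

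- If $\theta(x_n)=0$, take $t=0$ and $\chi_n=0$.
- If $\theta(x_n)>0$ and one of (R1), (R2), (R4) holds, take $t$ from Lemma 3.3(i) and $\chi_n=0$.
- In the remaining case, (R3) holds. Take $t$ from Lemma 3.3(ii) and $\chi_n=d_n^2$. Here $\rho_n/2-1\le k_n$. Also $f=i_C$ and $y_{n-1}\in C$, so $d_n=\operatorname{dist}(x_n,C)\le\|w_n\|$.

In all three cases,
$$D(t)\ge c\mu_nE_n-k_n\chi_n,\qquad 0\le\chi_n\le\min\{E_n,\|w_n\|^2\}.\tag{3.8}$$

We now bound the last term of (3.3). Since $\rho_n<4$, we have $\mu_n^2\theta^2(x_n)\le2\mu_nE_n$. In the first two cases, $\mu_n(a+td_n)\le\sqrt2\,\mu_n\theta(x_n)$. In the third, $\mu_na\le\mu_n\theta(x_n)$ and $\mu_ntd_n\le d_n\le\sqrt{\mu_nE_n/\mu_*}$. Thus, with $K=2+\mu_*^{-1/2}$,
$$2\mu_n(a+td_n)\|\xi_n\|\le2K\sqrt{\mu_nE_n}\,\|\xi_n\|\le\frac c2\mu_nE_n+\frac{2K^2}c\|\xi_n\|^2 .$$
Put $K_1=1+2K^2/c$. Combining this estimate with (3.3), (3.7) and (3.8), we obtain
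$$\|y_n-p\|^2\le\|y_{n-1}-p\|^2-k_n\big(\|w_n\|^2-\chi_n\big)-\frac{c\mu_*}2E_n+2\langle\xi_n,x_n-p\rangle+K_1\|\xi_n\|^2 .$$
Let $c_1=\min\{k_*,c\mu_*/4\}$. By (3.8),
$$k_n\big(\|w_n\|^2-\chi_n\big)+\frac{c\mu_*}2E_n\ge c_1\big(\|w_n\|^2-\chi_n\big)+2c_1E_n\ge c_1R_n .$$
This proves (3.6).

Finally, let $R_{n_j}\to0$ and $x_{n_j}\rightharpoonup\bar x$. Then $e(x_{n_j})\to0$, $(I-\operatorname{prox}_{\lambda g})Ax_{n_j}\to0$ and $Ax_{n_j}\rightharpoonup A\bar x$. Lemma 2.1 gives $\bar x\in\Gamma$. Also $y_{n_j-1}\rightharpoonup\bar x$, and by (C2),
$$\|y_{n_j-1}-Sy_{n_j-1}\|=\frac{\|w_{n_j}\|}{1-\beta_{n_j-1}}\to0 .$$
Hence $\bar x\in F(S)$. ∎

We can now prove the convergence theorem.

**Theorem 3.5** *Let $f$ and $g$ be proper, convex and lower semicontinuous, let $A$ be bounded and linear, and let $\psi$ be a contraction. Let $S$ be $\kappa$-demicontractive with $I-S$ demiclosed at zero, and suppose that $\Omega=F(S)\cap\Gamma\ne\emptyset$. If (C1), (C2) and (R) hold, then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $x^*\in\Omega$ satisfying*
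$$\langle\psi(x^*)-x^*,x-x^*\rangle\le0\qquad\text{for all }x\in\Omega.\tag{3.9}$$
*In particular, this conclusion holds under (C1) and (C2) whenever $\varepsilon\le\rho_n\le2$ for all $n$ and some $\varepsilon>0$.*

**Proof** The set $\Omega$ is closed and convex. Hence the contraction $P_\Omega\psi$ has a unique fixed point $x^*$, and (3.9) characterizes this point. Put
$$v=\psi(x^*)-x^*,\qquad \delta_0=\frac{1-\delta}2,\qquad V_n=\|y_{n-1}-x^*\|^2 .$$

*Step 1: a recursion for $V_n$.* Since $\psi$ is a contraction,
$$2\langle\xi_n,x_n-x^*\rangle\le-4\delta_0\alpha_n\|x_n-x^*\|^2+2\alpha_n\langle v,x_n-x^*\rangle,$$
$$\|\xi_n\|^2\le\alpha_n^2\big(8\|x_n-x^*\|^2+2\|v\|^2\big).$$
Take $n\ge n_0$ so large that $8K_1\alpha_n\le2\delta_0$ and $2\delta_0\alpha_n\le c_1/2$. Then (3.6) gives
$$V_{n+1}\le V_n-c_1R_n-2\delta_0\alpha_n\|x_n-x^*\|^2+\alpha_n\zeta_n,$$
where
$$\zeta_n:=2\langle v,x_n-x^*\rangle+2K_1\alpha_n\|v\|^2 .$$
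Since $V_n\le2\|x_n-x^*\|^2+2R_n$, we obtain, for all large $n$,
$$V_{n+1}\le(1-\delta_0\alpha_n)V_n+\alpha_n\Big(\zeta_n-\frac{c_1R_n}{2\alpha_n}\Big).\tag{3.10}$$

*Step 2: boundedness.* From $\|x_n-x^*\|^2\le V_n$ we get $\zeta_n\le\delta_0V_n/2+K_2$, where $K_2=(2/\delta_0+2K_1)\|v\|^2$. Thus (3.10) implies $V_{n+1}\le\max\{V_n,2K_2/\delta_0\}$ for all large $n$. Hence $\{V_n\}$, $\{x_n\}$ and $\{\zeta_n\}$ are bounded.

*Step 3: convergence.* We use a standard subsequence argument (compare Sulaver 2026, Lemma 2.2) to show that
$$\limsup_{n\to\infty}\Big(\zeta_n-\frac{c_1R_n}{2\alpha_n}\Big)\le0 .$$
If this fails, the bracket is at least some $\eta>0$ along a subsequence $\{n_j\}$. Then $\zeta_{n_j}\ge\eta$ and $R_{n_j}\le2\alpha_{n_j}\zeta_{n_j}/c_1\to0$. Passing to a further subsequence, we may assume that $x_{n_j}\rightharpoonup\bar x$. Lemma 3.4 gives $\bar x\in\Omega$. By (3.9), $\zeta_{n_j}\to2\langle v,\bar x-x^*\rangle\le0$, a contradiction.

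Lemma 2.2, applied to (3.10), now gives $V_n\to0$. Therefore $x_n\to x^*$. ∎

**Remark 3.6** Theorem 3.2 of Khuangsatung et al. (2019) is covered by the case in which $S$ is nonexpansive and (R4) holds for every $n$. Their proof asserts at one point that $\mu_n\to0$, which is incompatible with (3.2) when $\rho_n\ge\varepsilon$. The proof above is independent of theirs.

A constant contraction gives a Halpern-type result, and $\alpha_n=0$ gives weak convergence. When $S=I$, these cases are the scheme of Yao et al. (2014) and the scheme (1.2), respectively.

**Corollary 3.7** *Under the standing assumptions of this section, suppose that (C2) and (R) hold.*

*(i) If $\psi\equiv u$ and (C1) holds, then $x_n\to P_\Omega u$.*

*(ii) If $\alpha_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\Omega$, and $\sum R_n<\infty$.*

**Proof** Part (i) is a special case of Theorem 3.5. In (ii) we have $\xi_n=0$. By (3.6), $\|y_n-p\|$ converges for every $p\in\Omega$, and $\sum R_n<\infty$. In particular, $x_n-y_{n-1}\to0$. By Lemma 3.4, all weak sequential cluster points lie in $\Omega$, so Lemma 2.3 applies. ∎

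To state the converse, fix $\kappa\in[0,1)$. By a *problem* we mean data $(H_1,H_2,f,g,A,S)$ satisfying the hypotheses of Theorem 3.5. Call a pair $(\rho,\beta)\in(0,\infty)\times(\kappa,1)$ *admissible* for a class of problems if Algorithm 3.1, with $\rho_n\equiv\rho$ and $\beta_n\equiv\beta$, converges strongly to a point of $\Omega$ for every problem in the class, every contraction $\psi$, every $x_1$ and every sequence $\{\alpha_n\}$ satisfying (C1).

**Theorem 3.8** *(i) A pair $(\rho,\beta)$ is admissible for the class of all problems if and only if $\rho\le2$.*

*(ii) Let $L>0$. All pairs in $(0,4)\times(\kappa,1)$ are admissible for the class of problems with $\|A\|\le L$ if and only if $L\le1$.*

**Proof** Sufficiency follows from Theorem 3.5, using (R1) for (i) and (R2) for (ii). Necessity in (i) follows from Example 6.1 when $\rho\ge4$, and from Example 6.3 when $2<\rho<4$. Necessity in (ii) follows from Example 6.2(b). ∎

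These statements concern classes of problems. The operator in Example 6.3 depends on $\rho$, and we do not determine the exact range of $\rho$ for a prescribed value of $\|A\|>1$.

## 4 Convergence theorem for split feasibility problems

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. For $f=i_C$ and $g=i_Q$, Algorithm 3.1 takes the following form.

**Algorithm 4.1** Given $x_1\in H_1$, compute
$$\begin{cases}y_n=P_C\big(\alpha_n\psi(x_n)+(1-\alpha_n)x_n-\mu_nA^*(I-P_Q)Ax_n\big),\\x_{n+1}=\beta_ny_n+(1-\beta_n)Sy_n,\end{cases}$$
where
$$\mu_n=\frac{\rho_n}2\cdot\frac{\|(I-P_Q)Ax_n\|^2+\|(I-P_C)x_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2+\|(I-P_C)x_n\|^2},$$
and $\mu_n=\rho_n/2$ if the denominator vanishes.

**Theorem 4.2** *Let $\psi$ be a contraction, let $S$ be $\kappa$-demicontractive with $I-S$ demiclosed at zero, and let $\Omega=F(S)\cap C\cap A^{-1}(Q)\ne\emptyset$. Suppose that (C1) and (C2) hold and that, for some $\varepsilon\in(0,1)$ and all large $n$,*
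$$\varepsilon\le\rho_n\le\min\Big\{4-\varepsilon,\ \frac{2(1-\kappa)}{1-\beta_{n-1}}\Big\}.$$
*Then the sequence $\{x_n\}$ of Algorithm 4.1 converges strongly to $x^*=P_\Omega\psi(x^*)$.*

*Moreover, a pair $(\rho,\beta)$ is admissible for the class of problems in which $f$ and $g$ are indicator functions if and only if*
$$\rho<4\qquad\text{and}\qquad\rho\le\frac{2(1-\kappa)}{1-\beta}.$$

**Proof** Convergence follows from Theorem 3.5 with (R3). The two inequalities are necessary by Examples 6.1 and 6.2(a). ∎

For nonexpansive $S$, the whole interval $(0,4)$ is therefore available exactly when $\beta\ge1/2$. Theorem 3.8(i) shows that no choice of $\beta$ has this effect for general $f$.

## 5 Convergence theorem for nonexpansive semigroups

Let $\{S(t):t\ge0\}$ be a semigroup of nonexpansive mappings of $H_1$. It is *uniformly asymptotically regular* if, for each $s\ge0$ and each bounded set $B\subset H_1$,
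$$\lim_{t\to\infty}\sup_{y\in B}\|S(s)S(t)y-S(t)y\|=0 .$$
The next result extends Theorem 5.4 of Khuangsatung et al. (2019), and uses their argument to pass from $S(t_n)$ to $S(s)$.

**Theorem 5.1** *Let $f$, $g$, $A$ and $\psi$ be as in Section 3. Let the semigroup be uniformly asymptotically regular, and suppose that $\Omega:=\Gamma\cap\bigcap_{t\ge0}F(S(t))\ne\emptyset$. In Algorithm 3.1, replace $Sy_n$ by $S(t_n)y_n$, where $t_n\ge0$ and $t_n\to\infty$. If (C1), (C2) and (R) hold with $\kappa=0$, then $x_n\to x^*=P_\Omega\psi(x^*)$.*

**Proof** Inequality (3.7) remains valid for $p\in\Omega$, and hence so does (3.6). Only the last assertion of Lemma 3.4 needs a new argument.

Suppose that $R_{n_j}\to0$ and $x_{n_j}\rightharpoonup\bar x$. Put $u_j=y_{n_j-1}$ and $\tau_j=t_{n_j-1}$. As before, $\bar x\in\Gamma$, $u_j\rightharpoonup\bar x$ and $u_j-S(\tau_j)u_j\to0$. For each $s\ge0$,
$$\|u_j-S(s)u_j\|\le2\|u_j-S(\tau_j)u_j\|+\|S(\tau_j)u_j-S(s)S(\tau_j)u_j\|\to0 .$$
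Lemma 2.1 gives $\bar x\in\Omega$. The proof of Theorem 3.5 now applies unchanged. ∎

## 6 Examples

In this section, $\rho_n\equiv\rho$, $\beta_n\equiv\beta\in(\kappa,1)$ and $\sigma=\rho/2$. The first example excludes $\rho\ge4$.

**Example 6.1** Let $H_1=H_2=C=\mathbb R$, $Q=\{0\}$, $A=S=I$ and $\psi=0$. Then $\Omega=\{0\}$ and
$$x_{n+1}=(1-\alpha_n-\rho/2)x_n .$$
If $\rho\ge4$ and $x_1\ne0$, then $|x_n|\ge|x_1|$ for all $n$.

The second example is a split feasibility problem in which the iterates escape along a ray.

**Example 6.2** Put $\omega=(1-\beta)/(1-\kappa)\in(0,1)$. Let $U$ be the counterclockwise rotation of $\mathbb R^2$ through $\varphi\in(0,\pi/2)$, and let $S=(U-\kappa I)/(1-\kappa)$. Then $F(S)=\{0\}$. Expanding $\|\kappa x+(1-\kappa)Sx\|^2=\|x\|^2$ gives
$$\|Sx\|^2=\|x\|^2+\kappa\|x-Sx\|^2 .$$
Thus $S$ is continuous and $\kappa$-demicontractive, and it is a rotation when $\kappa=0$. Also,
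$$\beta I+(1-\beta)S=(1-\omega)I+\omega U .$$
This mapping sends $(1,0)$ to
$$v=(v_1,v_2):=(1-\omega+\omega\cos\varphi,\ \omega\sin\varphi).$$

For parameters $\tau,\eta>0$, define
$$\gamma=\tau v_2\,(-v_2,v_1)+\eta v_2^2\,v,\qquad Ax=\frac{\langle\gamma,x\rangle}{\sqrt\eta\,v_2\|v\|}\in\mathbb R .$$
Take $C=\mathbb R\times\{0\}$, $Q=\{0\}$ and $\psi=0$. Then $\Omega=\{0\}$, and
$$|Av|^2=\eta v_2^2\|v\|^2,\qquad A^*Av=\gamma,\qquad \|A\|^2=\frac{\tau^2+\eta^2v_2^2}\eta .$$
At every point $rv$ with $r>0$, the step size equals
$$\mu=\sigma\,\frac{1+\eta\|v\|^2}{1+(\tau^2+\eta^2v_2^2)\|v\|^2}.$$
Consequently, $x_n=r_nv$ with $r_n>0$ implies $y_n=(r_{n+1},0)$ and $x_{n+1}=r_{n+1}v$, where
$$r_{n+1}=(m-\alpha_nv_1)r_n,\qquad m:=v_1+\mu v_2^2(\tau-\eta v_1).$$
As $\varphi\to0$, we have $\|A\|^2\to\tau^2/\eta$ and
$$\frac{m-1}{v_2^2}\to\frac12\left(\frac{\rho(1+\eta)(\tau-\eta)}{1+\tau^2}-\frac1\omega\right).$$
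Suppose that
$$\rho\,\omega\,(1+\eta)(\tau-\eta)>1+\tau^2.\tag{6.1}$$
Then $m>1$ for all small $\varphi$. Since $0<v_1<1$, all factors $m-\alpha_nv_1$ are positive. Starting from $x_1=v$, we obtain $\|x_n\|\to\infty$ for every sequence $\alpha_n\to0$.

(a) If $\rho>2(1-\kappa)/(1-\beta)$, that is, $\rho\omega>2$, then (6.1) holds with $\tau=1$ and small $\eta$.

(b) Given $L>1$, take $\tau=1/2$ and $1/(4L^2)<\eta<1/4$. Then $(1+\eta)(\tau-\eta)>5/16$. Hence (6.1) holds when $\rho<4$ is close to $4$ and $\beta>\kappa$ is close to $\kappa$. For small $\varphi$, we also have $\|A\|<L$.

The last example shows that, for general $f$, the bound $\rho\le2$ cannot be relaxed even when $S=I$. Many short steps move the iterate along a circular arc with almost no loss of norm, and one long step then returns it to its starting point. Moving along a sphere by many small projection steps is a known device in counterexamples for products of projections; see Hundal (2004) and Kopecká and Paszkiewicz (2017).

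**Example 6.3** Let $2<\rho<4$, so that $1<\sigma<2$. Write points of $H_1=\mathbb R^2$ as $x=(x',x'')$, and let $r_+=\max\{r,0\}$. Take $S=I$ and $\lambda=1$; for another value of $\lambda$, divide $f$ by $\lambda$. Define
$$f(x)=|x'|+(x''-1)_+ .$$
Let $g$ be the indicator function of the nonpositive orthant of $\mathbb R^{N+1}$.

*We construct $N$ and a matrix $A$ with the following property. For every contraction $\psi$, there are $\bar\alpha>0$ and a neighborhood $V$ of $(0,1)$ such that $\{x_n\}$ does not converge whenever $x_1\in V$ and $0\le\alpha_n\le\bar\alpha$ for all $n$.*

For any choice of $A$, we have $0\in\Omega$. If $A$ has rows $A_i$, then
$$G(x)=\sum_i\langle A_i,x\rangle_+A_i,\qquad 2h(x)=\sum_i\langle A_i,x\rangle_+^2 .$$
The proximal mapping of $f$ acts coordinatewise and satisfies
$$\|\operatorname{prox}_{\mu f}z-z\|\le\sqrt2\,\mu,\qquad e(x)=(x',0)\quad\text{for }x\in(0,1)^2,$$
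$$\operatorname{prox}_{\mu f}z=(0,1)\quad\text{if }|z'|\le\mu\text{ and }1\le z''\le1+\mu.\tag{6.2}$$
Put $u(t)=(\sin t,\cos t)$ and $x^\perp=(x'',-x')$. Then $\langle u(t)^\perp,u(s)\rangle=\sin(s-t)$.

*Step 1: the long step.* Fix $\varphi\in(0,\pi/6)$ with $\sigma(1+\cos\varphi)>2$. This is where $\rho>2$ is essential. For $x\in(0,1)^2$ and $\eta\ge0$, define
$$\gamma(x,\eta)=x'x^\perp+\eta x,\qquad m(x,\eta)=\sigma\frac{\eta\|x\|^2+(x')^2}{\|\gamma(x,\eta)\|^2+(x')^2},$$
$$z(x,\eta)=x-m(x,\eta)\gamma(x,\eta).$$
At $(x,\eta)=(u(\varphi),0)$, we have $m=\sigma/2$ and
$$z'=\sin\varphi\,\Big(1-\frac\sigma2\cos\varphi\Big),\qquad z''-1=(1-\cos\varphi)\Big(\frac\sigma2(1+\cos\varphi)-1\Big).$$
Hence
$$|z'|<m,\qquad 1<z''<1+m.\tag{6.3}$$
By continuity, there are an open disc $W$ centered at $u(\varphi)$, with closure in $(0,1)^2$, and a number $\eta_0>0$ such that (6.3) holds for all $x\in W$ and $\eta\in[0,\eta_0]$.

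*Step 2: a path close to the circle.* For $N\ge1$, let $\zeta\in(0,\varphi/N)$ solve
$$\zeta+\arctan\big((\sigma-1)\tan\zeta\big)=\frac\varphi N,$$
and put $q=\big(\cos^2\zeta+(\sigma-1)^2\sin^2\zeta\big)^{1/2}$. Since $\cos(\varphi/N)\le q\le1$, we have $q^N\to1$ as $N\to\infty$. Fix $N$ such that $q^Nu(\varphi)\in W$, and define
$$p_j=q^ju(j\varphi/N)\quad(0\le j\le N),\qquad w_i=-u(i\varphi/N+\zeta)^\perp\quad(0\le i<N).$$
Then $\langle w_i,p_j\rangle=q^j\sin\big((i-j)\varphi/N+\zeta\big)$, so
$$\langle w_i,p_j\rangle>0\quad\text{for }i\ge j,\qquad\langle w_i,p_j\rangle<0\quad\text{for }i<j.\tag{6.4}$$
For $j<N$ and $t=j\varphi/N+\zeta$, we have $p_j=q^j\big(\cos\zeta\,u(t)-\sin\zeta\,u(t)^\perp\big)$. Therefore
$$p_j-\sigma\langle w_j,p_j\rangle w_j=q^j\big(\cos\zeta\,u(t)+(\sigma-1)\sin\zeta\,u(t)^\perp\big)=p_{j+1}.\tag{6.5}$$

*Step 3: following the path.* For $\Lambda>1$, take $A_i=\Lambda^{N-i}w_i$ for $0\le i<N$, and temporarily take $A_N=0$. Let $\tilde p_0,\dots,\tilde p_N$ be the successive iterates of the algorithm with $\alpha_n=0$, starting from $\tilde p_0=p_0=(0,1)$. We show by induction that $\tilde p_j\to p_j$ as $\Lambda\to\infty$.

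Suppose that this holds for some $j<N$, and put $\Lambda_j=\Lambda^{2(N-j)}$. By (6.4), for large $\Lambda$, only the rows with $j\le i<N$ contribute at $\tilde p_j$. Row $j$ dominates the others, so
$$\frac{G(\tilde p_j)}{\Lambda_j}\to\langle w_j,p_j\rangle w_j,\qquad\frac{2h(\tilde p_j)}{\Lambda_j}\to\langle w_j,p_j\rangle^2 .$$
Since $\|e(\tilde p_j)\|\le\sqrt2$, the step size $\mu$ at $\tilde p_j$ satisfies $\Lambda_j\mu\to\sigma$. Thus $\mu\to0$ and $\mu G(\tilde p_j)\to\sigma\langle w_j,p_j\rangle w_j$. The proximal mapping moves a point by at most $\sqrt2\mu$, so (6.5) gives $\tilde p_{j+1}\to p_{j+1}$. This completes the induction.

We now fix $\Lambda$ so large that $\tilde p_N\in W$ and, for all $j<N$,
$$\langle w_j,\tilde p_j\rangle>0,\qquad\langle w_j,\tilde p_N\rangle<0,\qquad\langle\tilde p_N^\perp,\tilde p_j\rangle<0.\tag{6.6}$$
This is possible because the same strict inequalities hold for the points $p_j$.

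*Step 4: closing the cycle.* By (6.6), we can choose $\eta\in(0,\eta_0]$ such that $\gamma:=\gamma(\tilde p_N,\eta)$ satisfies $\langle\gamma,\tilde p_j\rangle<0$ for all $j<N$. Replace the last row of $A$ by
$$A_N=\frac{\gamma}{\sqrt\eta\,\|\tilde p_N\|}.$$
This row does not contribute at $\tilde p_0,\dots,\tilde p_{N-1}$, so the first $N$ steps are unchanged. At $\tilde p_N$, it is the only row that contributes, and
$$G(\tilde p_N)=\gamma,\qquad 2h(\tilde p_N)=\eta\|\tilde p_N\|^2,\qquad e(\tilde p_N)=(\tilde p_N',0).$$
Hence the step size at $\tilde p_N$ is $m(\tilde p_N,\eta)$, and the argument of the proximal mapping is $z(\tilde p_N,\eta)$. By (6.2) and (6.3), the next iterate is exactly $(0,1)=\tilde p_0$.

*Step 5: adding the viscosity term.* We have $h(\tilde p_j)>0$, and hence $\theta(\tilde p_j)>0$, for $0\le j\le N$. Let $\mu(x)$ denote the step size at $x$. The one-step mapping
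$$T(x,\alpha)=\operatorname{prox}_{\mu(x)f}\big(x+\alpha(\psi(x)-x)-\mu(x)G(x)\big)$$
is continuous near each point $(\tilde p_j,0)$. Since the inequalities (6.3) are strict, $T$ is identically equal to $(0,1)$ near $(\tilde p_N,0)$.

It follows that there are a neighborhood $V$ of $(0,1)$ and a number $\bar\alpha\in(0,1)$ with the following property. Starting in $V$ and using any weights in $[0,\bar\alpha]$, the algorithm is in $W$ after $N$ steps and at $(0,1)$ after $N+1$ steps. By induction,
$$x_{k(N+1)}\in W,\qquad x_{k(N+1)+1}=(0,1)\qquad\text{for all }k\ge1 .$$
The point $(0,1)$ does not belong to the closure of $W$, so $\{x_n\}$ does not converge.

The choice $\alpha_n=\bar\alpha/n$ satisfies (C1), which proves the necessity in Theorem 3.8(i) for $2<\rho<4$. The choice $\alpha_n=0$ shows that the constant $2$ is also sharp for the scheme (1.2).
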